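# Rolling nearly fair dice at the Knuth–Yao bound using rapidly mixing Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knuth–Yao method rolls a fair $N$-sided die with fewer than $\log_2N+2$ fair coin flips on average. To use it on combinatorial objects, those objects must first be counted and numbered, which is often intractable. This work treats self-reducible families that have rapidly mixing symmetric Markov chains and satisfy a mild balance condition. Examples are matroid bases, matchings, and linear extensions. For these families, a draw within total variation distance $\epsilon$ of uniform can be made with at most $\epsilon$ more flips on average than the optimal roll of an $N$-sided die. The expected time is polynomial in the input size and $1/\epsilon$, the algorithm is not told $N$, and no complexity assumption is used. Given a sufficiently close upper bound on $N$, the draw can be made exact with fewer than $\log_2N+2+\epsilon$ flips on average. Without such a bound, exact sampling of bases from polynomially many independence queries must waste $\Omega(m/\log^2m)$ flips on some matroid with $m$ elements.

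## 1 Introduction

Consider an algorithm whose only source of randomness is a stream of independent fair coin flips. Write $X\sim\mathrm dm$ when $X$ is a roll of a fair die with $m$ sides, which here are labeled $0,\ldots,m-1$. All logarithms are base 2, and distances between distributions are in total variation.

Let $F_N$ be the number of flips used by the optimal algorithm of Knuth and Yao [21] for a $\mathrm dN$. Its distribution is
$$
\mathbb P(F_N\le i)=\frac{N\lfloor 2^i/N\rfloor}{2^i},\qquad i=0,1,2,\ldots\tag{1}
$$
Huber and Vargas [15] implement this roll as a *randomness recycler* [9], whose state $(X,m)$ always satisfies $[X\mid m]\sim\mathrm dm$. Their algorithm is called $\mathsf{optimal\_uniform}$, and is closely related to the Fast Dice Roller of Lumbroso [22]. They show that $\mathbb E[F_N]\le\lceil\log N\rceil+1$, which is less than $\log N+2$.

Many dice of interest in simulation have sides such as the matchings of a graph or the bases of a matroid. The number of sides is then #P-hard to find. Such dice are rolled by running a Markov chain, at a cost in flips governed by the mixing time. Can they be rolled efficiently with only $F_N$ flips?

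### Results

Say that an *implicit die of size $n$* is a rooted tree of depth at most $n$. Its nodes are named by distinct $n$-bit strings, and each node has an ordered list of at most $n$ children. The leaves are the *sides*. Let $\Omega_u$ be the set of sides at or below node $u$, and let $N_u=\#\Omega_u$. At the root, write $\Omega$ and $N$. Each $\Omega_u$ is the vertex set of a simple graph $G_u$ with maximum degree at most $n$. Two conditions are required.

* **Balance.** The first child $u_1$ of each internal node $u$ has $N_{u_1}\ge N_u/n$.
* **Mixing.** At least $\#S/n$ edges of $G_u$ leave each set $S\subseteq\Omega_u$ with $\#S\le N_u/2$.

An algorithm is given $n$ and the root. In one step it may ask for the parent or children of a node, or for the sorted list of neighbors of a side in $G_u$.

The tree expresses self-reducibility. The mixing condition holds when $G_u$ is the graph of moves of a symmetric Markov chain with spectral gap at least $2/n$. Section 6 checks that the bases of any matroid, the matchings of any graph, and the linear extensions of any partial order form implicit dice of polynomial size.

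**Theorem 1.** *There is an algorithm that, given an implicit die of size $n$ and $\epsilon\in(0,1)$, returns a side whose distribution is within $\epsilon$ of uniform. Its expected time is polynomial in $n$ and $1/\epsilon$. The number $F$ of flips it uses satisfies*
$$
\mathbb P(F>i)\le\mathbb P(F_N>i)+\epsilon\quad\text{for all }i,
\qquad
\mathbb E[F]\le\mathbb E[F_N]+\epsilon<\log N+2+\epsilon .
$$

Every flip is counted in $F$, so there is no randomized setup phase. Any distribution on $\Omega$ within $\epsilon$ of uniform has entropy at least $\log N-\epsilon n-1$. Hence for $\epsilon\le1/n$, no algorithm of the same accuracy can save more than a constant number of flips on average.

The main step is to number almost all of the sides deterministically.

**Theorem 2.** *Given an implicit die of size $n$ and $\epsilon\in(0,1)$, there is a one-to-one partial function $f$ from the nonnegative integers to $\Omega$ that is defined on at least $(1-\epsilon)N$ of the numbers $0,\ldots,N-1$. Deterministic algorithms evaluate $f$ and $f^{-1}$, or report that the value is undefined, in time polynomial in $n$, $1/\epsilon$, and the length of the argument.*

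This holds for matroids given by an independence oracle, even though no deterministic polynomial time algorithm can approximate their number of bases to within any polynomial factor [2].

For exact rolls, it matters whether $N$ is approximately known.

**Theorem 3.** *There is a polynomial $p$ with the following property. Given an implicit die of size $n$, $\epsilon\in(0,1)$, and an integer $M$ with $N\le M\le(1+\epsilon/p(n))N$, an exactly uniform side can be drawn with fewer than $\log N+2+\epsilon$ flips on average, in expected time polynomial in $n$ and $1/\epsilon$.*

**Theorem 4.** *Fix $C>0$. Suppose that for every matroid on $m$ elements, an algorithm with access only to an independence oracle makes at most $m^C$ queries on average and returns a basis within $2^{-m}$ of uniform. Then for every large $m$ there is a matroid on $m$ elements, with $N$ bases, for which the algorithm uses $\log N+\Omega(m/\log^2m)$ flips on average.*

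In particular, Theorem 1 cannot hold with an exactly uniform output, or with time polynomial in $n$ and $\log(1/\epsilon)$.

### Earlier work

Recycling methods come close to the entropy bound when the target probabilities can be computed [5, 6], and for special families such as context-free trees [3]. Some Markov chain methods can be derandomized completely under local conditions [8], but [2] rules out deterministic approximate counting in the present setting.

Trevisan, Vadhan, and Zuckerman [27] compress samplable self-reducible sets to expected length $\log N+5$. Their approximate counting is paid for with shared random bits or a derandomization assumption. Dubrov and Ishai [7] reduce the flips used by general samplers under hardness assumptions.

The closest unconditional result appears to be the almost Ramanujan amplification of Jeronimo, Mittal, Roy, and Wigderson [16]. Combined with derandomized squaring [26], it gives a nearly uniform side from $(1+o(1))\log N+O(\log(n/\epsilon))$ flips, provided that $\log N$ is approximately known. Theorem 1 brings the excess over $\log N$ below $2+\epsilon$ and needs no such knowledge.

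### The algorithm

Suppose first that every $N_u$ were known, and that $x\sim\mathrm dN_u$ at node $u$. Cut the range of $x$ into intervals of lengths $N_{u_1},N_{u_2},\ldots$, move to the child whose interval contains $x$, and subtract the left endpoint. What remains is a fair roll for that child.

The idea is to estimate the cut points using the low binary digits of $x$ itself as the coin flips. Section 3 builds an estimator $\mathsf{count}(u,B)$ that reads a stream of bits $B$ in order. With high probability it stops well before it has read $\log N_u$ bits. If $\ell$ digits are read, the cut points are rounded to multiples of $2^\ell$. Subtraction then leaves those digits unchanged, so they can be used again.

For example, let a node have children with 600 and 400 sides, and suppose three digits are read. The first cut point might come out as 592 when $x\equiv5\pmod 8$, and as 608 when $x\equiv2\pmod 8$. Then $x=597$ moves to the second child and becomes 5. This is still 5 modulo 8, so the cut point can be recomputed and the move undone. The value $x=602$ moves to the first child, where it is out of range. With accurate estimates, such losses occur only near the ends of the intervals.

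In the pseudocode, the *digits* of $x$ are its binary digits, least significant first, followed by zeros.

**Algorithm** $\mathsf{side}(x)$

1) $u\leftarrow$ the root
2) while $u$ has children $u_1,\ldots,u_r$, do lines 3 to 6
3) &emsp; run $\mathsf{count}(u_i,\text{digits of }x)$ for each $i$, and let $\ell$ be the most digits read by any run
4) &emsp; round each estimate to the nearest multiple of $2^\ell$, and let $0=T_0\le\cdots\le T_r$ be the partial sums
5) &emsp; if $x\ge T_r$, return *undefined*
6) &emsp; find $i$ with $T_{i-1}\le x<T_i$, then $x\leftarrow x-T_{i-1}$, $u\leftarrow u_i$
7) if $x=0$ return $u$, otherwise return *undefined*

In the same way, the flips spent estimating $N$ become the low digits of the initial roll.

A die of size $n$ is also a die of any larger size, after padding the names. So assume throughout that $n$ exceeds a large absolute constant, and in Sections 2 to 5 that $n\ge1/\epsilon$. Set $\eta=n^{-5}$.

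**Algorithm** $\mathsf{implicit\_uniform}$

1) run $\mathsf{count}$ at the root on fresh flips, obtaining the estimate $\hat N$
2) let $\ell$ be the number of flips read, and $X<2^\ell$ the integer with these flips as its digits
3) $m\leftarrow\lceil(1-2\eta)\hat N/2^\ell\rceil$
4) draw $Z\sim\mathrm dm$ using $\mathsf{optimal\_uniform}$
5) return $\mathsf{side}(X+2^\ell Z)$, or the leftmost side if this is undefined

Several ingredients come from earlier work. Using an input as its own random seed is an idea of Goldreich and Wigderson [12]. Reusing old flips through an extractor comes from Nisan and Zuckerman [24] and Raz and Reingold [25], and the accounting in Section 2 is related to the lossless expanders of [4]. The product estimator in Section 3 is that of Jerrum, Valiant, and Vazirani [18].

The next two sections construct $\mathsf{count}$. Sections 4 and 5 prove Theorems 1 and 2, and Section 6 verifies the examples. Sections 7 and 8 deal with exact rolls.

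## 2 Recycling the flips of a Markov chain

The first goal is to come within $O(\log n)$ flips of the entropy when a bound on $N_u$ is available.

**Lemma 1.** *There are $b=O(\log n)$ and a deterministic polynomial time algorithm that takes a node $u$, an integer $k\in\{0,\ldots,n\}$, and $k+b$ bits, and returns an element of $\Omega_u$. If $N_u\le2^k$ and the bits are fair flips, then the output is within $n^{-8}$ of uniform.*

For a doubly stochastic matrix $P$, let $\lambda(P)$ be its Euclidean operator norm on vectors whose entries sum to zero. Three known facts will be used.

**Cheeger's inequality** [23]. Suppose a graph has maximum degree at most $\Delta$, and at least $h\,\#S$ edges leave every set $S$ containing at most half the vertices. Then the eigenvalues of its Laplacian on vectors summing to zero lie in $[h^2/(2\Delta),2\Delta]$.

**Expanders** (powers of the graphs in [10]). For $t\ge1$ and $\mu\in(0,1/2]$, there is a Markov chain on $\{0,1\}^t$ with a doubly stochastic matrix $H$ such that $\lambda(H)\le\mu$. A step uses a fixed number $O(\log(1/\mu))$ of flips, and takes time polynomial in $t$ and $\log(1/\mu)$.

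**Extractors** [14]. For $t\ge2$ and $\delta\in(0,1/2)$, there is $s=O(\log(t/\delta))$ with the following property. For every $d\le t/2$ there is a polynomial time map $\mathrm{Ext}:\{0,1\}^t\times\{0,1\}^s\to\{0,1\}^d$ such that $\mathrm{Ext}(X,S)$ is within $\delta$ of uniform whenever $X$ is uniform on a set of at least $2^{2d}$ strings and $S$ is uniform and independent of $X$.

The following preliminary step is the derandomized squaring of Rozenman and Vadhan [26].

**Lemma 2.** *For every node $u$ and integer $g\ge1$, there are $d=O(g+\log n)$ and permutations $\sigma_w$ of $\Omega_u$, indexed by $w\in\{0,1\}^d$, whose average matrix $P$ has $\lambda(P)\le2^{-g}$. They can be evaluated in time polynomial in $n$ and $g$.*

*Proof.* Color the edges of $G_u$ as follows. For an edge $\{y,z\}$, let $k$ be the first position where the two names differ, with $y$ having 0 there. Give the edge color $(i,j,k)$ if $z$ is the $i$th neighbor of $y$ and $y$ is the $j$th neighbor of $z$. A vertex meets at most one edge of this color, because its $k$th bit says whether that edge must be its $i$th or its $j$th.

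Swapping the ends of all edges of one color is therefore a permutation. Add identity permutations to these $n^3$ until their number is a power of two $D<2n^3$. The average is $I-L/D$, where $L$ is the Laplacian. By Cheeger's inequality,
$$
\lambda(I-L/D)\le1-1/(4n^6).\tag{2}
$$

Now suppose a family indexed by $\{0,1\}^t$ has average $P$ with $\lambda(P)\le\lambda$. Form a new family by applying $\sigma_w$ and then $\sigma_{w'}$, where $w'$ is one expander step from $w$. The index grows by $O(\log(1/\mu))$ bits.

Write $H=(1-\mu)J+\mu E$, where $J$ has all entries $2^{-t}$ and $\|E\|\le1$. The new average is
$$
(1-\mu)P^2+\mu\,2^{-t}\sum_{w,w'}E(w,w')\sigma_w\sigma_{w'} .
$$
For unit row vectors $v$ and $v'$, the quantity $2^{-t}\sum E(w,w')\langle v\sigma_w,v'\sigma_{w'}^{\mathsf T}\rangle$ is at most $\|E\|$ in absolute value. So the new family has the bound $(1-\mu)\lambda^2+\mu$.

While $\lambda>1/4$, take $\mu=1/100$. This multiplies $1-\lambda$ by at least $1.2$, so $O(\log n)$ rounds give the bound $1/4$. After that take $\mu=\lambda^2$, which replaces $\lambda$ by $2\lambda^2$. Another $\lceil\log g\rceil$ rounds give the bound $2^{-g}$, and they add $O(g)$ index bits in total. Each round doubles the number of original permutations composed, so evaluation takes polynomial time. ∎

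*Proof of Lemma 1.* Let $\delta=n^{-10}$, and let $s=O(\log n)$ be the extractor seed length for $t=2n$. Use Lemma 2 to obtain $\lambda(P)\le\delta2^{-s}$ with $d=O(\log n)$. Set
$$
a=3d+s+1,\qquad R=\left\lceil\frac{k+a+\log(1/\delta)}{s}\right\rceil .
$$
Then $Rs\le k+O(\log n)\le2n$ and $d\le n$.

Start at the leftmost side $Y_0$ below $u$. Split the first $Rs$ input bits into blocks $S_1,\ldots,S_R$ of length $s$. Let $X_j$ be the string $S_1\cdots S_j$ padded with zeros to length $2n$. The walk is
$$
Y_{j+1}=\sigma_{\mathrm{Ext}(X_j,S_{j+1})}(Y_j),
$$
and the output is $Y_R$.

Let $q_j$ be the distribution of $Y_j$, and define
$$
c_j=\max\{2^{a-js},\,\delta/N_u\},\qquad e_j=\sum_y\bigl(q_j(y)-1/N_u-c_j\bigr)_+ .
$$
Note that $e_0=0$. The claim is that $e_{j+1}\le e_j+2\delta$.

Call $y$ *light* if fewer than $2^{2d}$ values of $X_j$ give $Y_j=y$, and *heavy* otherwise. Each side has at most $2^d$ possible predecessors. So the probability that it receives from light sides is at most $2^{3d-js}\le c_{j+1}/2$.

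Given $Y_j=y$ with $y$ heavy, $X_j$ is uniform on at least $2^{2d}$ strings. The next step is then within $\delta$ of a step of $P$.

Let $h(y)=\min\{q_j(y),1/N_u+c_j\}$, so that $q_j-h$ has total mass $e_j$. The two cases together give
$$
q_{j+1}(z)\le(hP)(z)+c_{j+1}/2+r(z)
$$
for a nonnegative vector $r$ of total mass at most $e_j+\delta$.

The average entry $\bar h$ of $h$ is at most $1/N_u$. Also
$$
\sum_z\bigl((hP)(z)-\bar h\bigr)^2\le\lambda(P)^2\sum_yh(y)^2\le\lambda(P)^2(1/N_u+c_j).
$$
Since $(x-c/2)_+\le x^2/(2c)$ for every real $x$ and $c>0$,
$$
e_{j+1}\le e_j+\delta+\lambda(P)^2\,\frac{1/N_u+c_j}{2c_{j+1}}
\le e_j+\delta+\lambda(P)^2\,\frac{1/\delta+2^s}{2}\le e_j+2\delta .
$$
This proves the claim.

If $N_u\le2^k$, then $c_R=\delta/N_u$. The distance of $q_R$ from uniform is therefore at most $e_R+\delta\le(2R+1)\delta\le n^{-8}$. ∎

## 3 Counting with few flips

An estimator can average over all settings of $O(\log n)$ of its bits in polynomial time. This lets it use fewer flips than a single roll needs.

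**Lemma 3.** *There is a deterministic polynomial time algorithm $\mathsf{count}(u,B)$ that reads an initial segment of $B$ of length $\ell\le n$ and returns $\hat N\in[1,2^n]$. If $B$ consists of fair flips, then with probability at least $1-\eta$,*
$$
|\hat N-N_u|\le\eta N_u\qquad\text{and}\qquad2^\ell\le\max\{1,\eta N_u\}.\tag{3}
$$

Say that a run *succeeds* when (3) holds.

*Proof.* Follow first children from $u$ to a leaf, obtaining $u=v_0,v_1,\ldots,v_r$. The ratios $p_i=N_{v_{i+1}}/N_{v_i}$ lie in $[1/n,1]$, and their product is $1/N_u$. Set $\alpha=n^{-8}$ and $b'=\lceil\log(8n/\eta)\rceil$.

For $i<r$ and $0\le k\le n$, let $\phi_{i,k}:\{0,1\}^{k+b}\to\{0,1\}$ indicate that Lemma 1, applied to $v_i$ and $k$, returns a side in $\Omega_{v_{i+1}}$. Let $H$ be an expander on $\{0,1\}^{k+b}$ with $\lambda(H)\le\alpha^2$. At a uniform point, $H\phi_{i,k}$ has the same mean as $\phi_{i,k}$ and variance at most $\alpha^4$.

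Define $\hat p_{i,k}$ to be the average of $H\phi_{i,k}$ over all strings that begin with the first $\max\{0,k-b'\}$ bits of $B$. There are at most $2^{b+b'}$ such strings, each with polynomially many expander neighbors. So $\hat p_{i,k}$ can be found in polynomial time.

Taking a conditional expectation preserves the mean and cannot increase the variance. By Chebyshev's inequality, $\hat p_{i,k}$ is within $\alpha$ of its mean except with probability $\alpha^2$. A union bound shows that, with probability at least $1-n(n+1)\alpha^2\ge1-\eta$,
$$
|\hat p_{i,k}-p_i|\le2\alpha\quad\text{for all }i,k\text{ with }2^k\ge N_{v_i}.\tag{4}
$$

The algorithm sets $\hat N_r=1$. For $i=r-1,\ldots,0$, it computes
$$
k_i=\min\{n,\lceil\log(2n\hat N_{i+1})\rceil\},\qquad
\hat N_i=\frac{\hat N_{i+1}}{\max\{\hat p_{i,k_i},1/n\}} .
$$
It reads bits of $B$ only as they are needed, and returns $\min\{\hat N_0,2^n\}$.

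Suppose (4) holds. The claim, by downward induction on $i$, is that each ratio used has relative error at most $2n\alpha$. If this is true of the ratios after the $i$th, then $\hat N_{i+1}$ has relative error at most $4n^2\alpha\le\eta$. In particular it is within a factor of 2 of $N_{v_{i+1}}$. By balance and $N_{v_i}\le2^n$,
$$
N_{v_i}\le2^{k_i}\le8nN_u .
$$
The left inequality lets (4) apply to the $i$th ratio, which completes the induction. The same error bound then applies to $\hat N_0$. The right inequality gives $2^{k_i-b'}\le\eta N_u$ for every $i$. Both parts of (3) follow. ∎

## 4 Proof of correctness

The function in Theorem 2 will be $f=\mathsf{side}$. Two facts about a single pass through lines 3 to 6 are needed.

**Lemma 4.** *At any internal node $u$, the partial map $x\mapsto(u_i,x')$ given by lines 3 to 6 is one-to-one and can be inverted in polynomial time.*

*Proof.* The difference $x-x'=T_{i-1}$ is a multiple of $2^\ell$. So $x$ and $x'$ agree in every digit read in line 3, and running lines 3 and 4 on $x'$ reproduces $\ell$ and all the $T_j$.

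Thus, given $(u_i,x')$, compute these quantities from $x'$. The only possible preimage is $x'+T_{i-1}$. This number has the same first $\ell$ digits as $x'$, so it is a preimage exactly when it is less than $T_i$. ∎

Say that $x\in\{0,\ldots,N_u-1\}$ is *kept* at $u$ if it is sent to some $(u_i,x')$ with $x'<N_{u_i}$. Otherwise it is *lost* at $u$.

**Lemma 5.** *At most $5n^2\eta N_u$ values are lost at an internal node $u$.*

*Proof.* Let $\ell_0=\lfloor\log\max\{1,\eta N_u\}\rfloor$. A successful run of $\mathsf{count}$ at $u$, or at a child of $u$, reads at most $\ell_0$ bits. So whether it succeeds on the digits of $x$ depends only on $x$ modulo $2^{\ell_0}$, and it fails on at most a fraction $\eta$ of the residues. Each residue occurs at most $2N_u/2^{\ell_0}$ times below $N_u$. Therefore
$$
\text{each such run fails for at most }2\eta N_u\text{ of the values }x<N_u.\tag{5}
$$
Set aside the at most $2n\eta N_u$ values for which the run at some child fails.

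For any other $x$, each rounded estimate is within $2\eta N_u$ of $N_{u_i}$. Indeed, if $\ell=0$, then rounding to the nearest integer at most doubles the error. If $\ell>0$, then rounding adds at most $2^\ell\le\eta N_u$.

Let $A_i=N_{u_1}+\cdots+N_{u_i}$. Both $A_i$ and $T_i$ are integers, so
$$
|T_i-A_i|\le\Delta,\qquad\text{where }\Delta=\lfloor2n\eta N_u\rfloor .
$$
If $A_{i-1}+\Delta\le x<A_i-\Delta$, then $T_{i-1}\le x<T_i$ and $x-T_{i-1}<A_i-A_{i-1}$. Such an $x$ is kept.

Each interval $[A_{i-1},A_i)$ contains at most $2\Delta$ other integers. Hence the number lost is at most $2n\eta N_u+2n\Delta\le5n^2\eta N_u$. ∎

*Proof of Theorem 2.* By Lemma 4, distinct inputs that reach the same node reach it with distinct values of $x$. Line 7 accepts only $x=0$, so $f$ is one-to-one. To invert $f$, start at the given side with $x=0$ and apply Lemma 4 along the path to the root.

An input below $N$ that is kept at every node reaches a leaf with $x<1$, so $f$ is defined on it. The inputs that are first lost at $u$ arrive there with distinct values below $N_u$. By Lemma 5 there are at most $5n^2\eta N_u$ of them.

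Each side has at most $n$ internal ancestors, so $\sum_uN_u\le nN$, where the sum is over internal nodes. Thus $f$ is undefined on at most $5n^3\eta N\le\epsilon N$ inputs below $N$. ∎

**Lemma 6.** *The output of $\mathsf{implicit\_uniform}$ is within $\epsilon$ of uniform.*

*Proof.* Let $W=2^\ell m$. When line 1 succeeds,
$$
(1-3\eta)N\le W\le N.\tag{6}
$$
The lower bound follows from $W\ge(1-2\eta)\hat N$. For the upper bound, note that $(1-2\eta)\hat N\le(1-\eta)N$. If $\ell=0$, rounding up cannot pass the integer $N$. If $\ell>0$, rounding up adds at most $2^\ell\le\eta N$.

Consider an integer $0\le x<(1-3\eta)N$ on whose digits $\mathsf{count}$ succeeds at the root. Let $\ell$, $m$, and $W$ be the values from that run. Line 1 reads exactly the first $\ell$ digits of $x$ with probability $2^{-\ell}$. Since $x<W$, line 4 then draws $Z=\lfloor x/2^\ell\rfloor$ with probability $1/m$. So line 5 is called on $x$ with probability at least $1/W\ge1/N$.

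By (5), this applies to all but $5\eta N$ of the integers below $N$. The one-to-one function $f$ is undefined on at most $5n^3\eta N$ of them. Hence all but $(5\eta+5n^3\eta)N$ sides are returned with probability at least $1/N$. The distance from uniform is at most $5\eta+5n^3\eta\le1/n\le\epsilon$. ∎

## 5 Upper bounding the expected number of flips

*Proof of Theorem 1.* Lemma 6 gives the accuracy. Flips are used only in lines 1 and 4. Given the run in line 1, their number is distributed as $\ell+F_m$. By (1),
$$
\mathbb P(F\le i\mid\text{line 1})=\frac{W\lfloor2^i/W\rfloor}{2^i},
$$
where both sides are zero for $i<\ell$.

When (6) holds, the right side is at least $(1-3\eta)\mathbb P(F_N\le i)$. Line 1 succeeds with probability at least $1-\eta$, so
$$
\mathbb P(F>i)\le\mathbb P(F_N>i)+4\eta .
$$
On every run, successful or not, $W\le\hat N+2^\ell\le2^{n+1}$. This gives a second bound, $\mathbb P(F>i)\le2^{n+1-i}$. Use the first bound for $i<3n$ and the second for $i\ge3n$ to get
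$$
\mathbb E[F]\le\mathbb E[F_N]+12n\eta+2^{2-2n}\le\mathbb E[F_N]+\epsilon .
$$
Line 4 takes polynomial time on average, and the other lines always take polynomial time. ∎

## 6 Three families of dice

**Corollary.** *Theorems 1, 2, and 3 apply, with $n$ polynomial in $m$, to the bases of a matroid on $m$ elements given by an independence oracle, to the set of all matchings of a graph with $m$ edges, and to the linear extensions of a partial order on $m$ elements.*

*Proof.* In each case below, the tree and graph operations take polynomial time.

For bases, a node at depth $j$ records the intersection of some basis with the first $j$ elements. The sides below it correspond to the bases of a minor. Let $G_u$ be the bases-exchange graph, which has degree at most $m^2$ and edge expansion at least 1 [1]. If a node has two children, then by the exchange property every basis below one child has a neighbor below the other. So each child holds at least a fraction $1/(m^2+1)$ of the sides.

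For matchings, a node at depth $j$ records which of the first $j$ edges are used. The sides below it correspond to the matchings of a subgraph. The graph whose moves add, delete, or exchange an edge has inverse polynomial edge expansion [17]. Let the first child omit the next edge. It holds at least half the sides, because deleting that edge is one-to-one on the matchings that use it.

For linear extensions, a node records an initial segment of an extension. The sides below it correspond to the extensions of the remaining order. The graph of adjacent transpositions has inverse polynomial edge expansion [19]. Moving a given minimal element to the front of an extension is at most $m$-to-one. So every child holds at least a fraction $1/m$ of the sides. ∎

## 7 Extending to exactly fair rolls

The plan for Theorem 3 is to roll an ordinary die with slightly more than $N$ sides, apply $f$, and repair the rare cases where $f$ is undefined. The repair must sample from a sparse set, using a number of flips that does not grow as the set becomes sparser.

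The following correction step is a version of the one in Göbel, Liu, Manurangsi, and Pappik [11]. Suppose a sampler has distribution $q$ within $2^{-c}/\#S$ of uniform on a set $S$. Draw $Y$ from $q$ and flip $c$ coins. Return $Y$ if $Y\in S$ and the coins are not all zero. Otherwise compute, by brute force, the nonnegative numbers
$$
1/\#S-(1-2^{-c})q(y),\qquad y\in S,
$$
and use the Knuth–Yao method to draw in proportion to them. The output is exactly uniform. The brute force branch has probability at most $2^{1-c}$, and it uses at most $\log\#S+2$ flips on average.

**Lemma 7.** *There is a polynomial $p_0$ with the following property. Let $K\le2^{n+2}$, and let $S\subseteq\Omega\times\{0,\ldots,K-1\}$ be given by a membership test. Suppose $\#S\ge\beta NK$ for a known $\beta>0$. Then an exactly uniform element of $S$ can be drawn with at most $p_0(n)$ flips on average. The expected number of steps and tests is polynomial in $n$ and $1/\beta$.*

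*Proof.* First consider a set $A\subseteq\{0,1\}^t$ of density at least $\beta$, where without loss of generality $\beta\ge2^{-t}$. Let $a=\lceil\log(2/\beta)\rceil\le t+1$.

Define a Markov chain on $\{0,1\}^t$, with arithmetic modulo 2. From $x$, draw a uniform binary $t\times a$ matrix $V$. Let $Q$ be the number of $\gamma\in\{0,1\}^a$ with $x+V\gamma\in A$. Choose one of these uniformly and move to $x+V\gamma$, or stay at $x$ if $Q=0$. A step uses $O(t^2)$ flips on average and $O(1/\beta)$ tests.

The chain never leaves $A$. It is symmetric on $A$, since $x$ and $x+V\gamma$ give the same $Q$. So the uniform distribution on $A$ is stationary.

Fix any $x$, any $y\in A$, and $\gamma\ne0$. The event $x+V\gamma=y$ has probability $2^{-t}$. Given this event, $x+V\gamma'$ is uniform for each $\gamma'\notin\{0,\gamma\}$. So the conditional mean of $Q$ is at most $2+2^{a-t}\#A\le2^{a+1-t}\#A$. By Jensen's inequality, the chance of moving from $x$ to $y$ is at least
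$$
\frac{(2^a-1)2^{-t}}{2^{a+1-t}\#A}\ge\frac1{4\,\#A}.
$$
After $j$ steps from any start, the chain is therefore within $(3/4)^j$ of uniform on $A$.

Its exact distribution can be tabulated in $2^{O(t^2)}\mathrm{poly}(j)$ steps and tests. Apply the correction step with $c$ a large constant times $t^2$, and with $j=O(c)$. The brute force branch then has bounded expected cost. This gives an exactly uniform element of $A$ from $O(t^4)$ flips on average.

Now return to $S$, and fix a large constant $C$. Define $\psi:\{0,1\}^t\to\Omega\times\{0,\ldots,K-1\}$ as follows. Use some of the bits to run the chain (2) from the leftmost side, and reduce the rest modulo $K$ as an integer. For $t$ polynomial in $n$, a uniform input gives each pair with probability within a factor $1\pm2^{-Cn}$ of $1/(NK)$.

The set $A=\psi^{-1}(S)$ has density at least $\beta/2$. Draw an exactly uniform element of $A$ and apply $\psi$. The result is within $4\cdot2^{-Cn}$ of uniform on $S$. Its distribution can be tabulated by matrix powers in $2^{O(n)}\mathrm{poly}(t)$ steps and tests, where the constant in the exponent does not depend on $C$. A second correction step, with $c=(C-3)n$, finishes the proof. ∎

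*Proof of Theorem 3.* Let $\theta=\epsilon/p(n)$, where $p(n)\ge20$ is chosen below. If $M\le1/\theta$, list the sides and use $\mathsf{optimal\_uniform}$. Otherwise set $M'=\lceil(1+3\theta)M\rceil$, so that
$$
(1+3\theta)N\le M'\le(1+6\theta)N .
$$

Take $f$ from Theorem 2 with accuracy $\theta$. Let $D$ be the part of its domain below $M'$, and let $I=f(D)$. Membership in $D$ and in $I$ can be tested in polynomial time. Define
$$
\rho=1-\#I/N,\qquad\tau=1-\#D/M' .
$$
Then $\rho\le\theta$ and $2\theta\le\tau\le7\theta$.

Draw $x\sim\mathrm dM'$, and return $f(x)$ if $x\in D$. Otherwise toss a coin with chance $\rho/\tau$ of heads. On heads return a uniform element of $\Omega\setminus I$, and on tails a uniform element of $I$. The output falls outside $I$ with probability $\rho$, and it is conditionally uniform on each of the two parts. So it is exactly uniform on $\Omega$.

It remains to carry out the case $x\notin D$ without knowing $\rho$ or $\tau$. Inside $\Omega\times\{0,\ldots,M'-1\}\times\{0,1\}$, let
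$$
S=\{(y,z,0):y\notin I\}\cup\{(y,z,1):z\notin D\}.
$$
This set has density $(\rho+\tau)/2\ge\theta$, so Lemma 7 applies. A uniform element of $S$ ends in 0 with probability $\kappa=\rho/(\rho+\tau)\le1/3$.

Use draws from $S$ to run a simple random walk from 0 that steps up with probability $\kappa$. Its chance of ever reaching 1 is $\kappa/(1-\kappa)=\rho/\tau$. Stop the walk when it reaches 1 or $-c$, where $c$ is a large constant times $n$. The drift is at most $-1/3$, so this takes at most $3c$ steps on average.

If the walk stops at 1, declare heads. From $-c$, its remaining chance of reaching 1 would be $(\rho/\tau)^{c+1}$. So flip $c+1$ fair coins, and declare tails unless all are zero. If all are zero, compute $\rho$ and $\tau$ using $2^{O(n)}$ tests, and declare heads with probability $(2\rho/\tau)^{c+1}\le1$. This gives the required coin in expected polynomial time.

On heads, draw from $S$ until the last coordinate is 0, and return the first coordinate. Weighted by the chance of heads, this takes at most $1/(1-\kappa)\le3/2$ draws on average. On tails, apply Lemma 7 to $I$, which has density at least $1/2$ in $\Omega$.

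The repair uses $O(np_0(n))$ flips on average, and is needed with probability at most $7\theta$. Hence
$$
\mathbb E[F]<\log M'+2+O(\theta np_0(n))\le\log N+2+O(\theta np_0(n)).
$$
Taking $p(n)$ to be a large constant times $np_0(n)$ completes the proof. ∎

## 8 Lower bounding the flips for exact rolls

An exact sampler that stops after $F$ flips has certified that $N\le2^F$. For matroids, a few queries cannot certify a sharp bound of this kind. The argument is similar in spirit to the counting lower bound of [2].

*Proof of Theorem 4.* Let $b\ge4$ be the least even integer with $\binom b{b/2}/b\ge2m^{C+1}$. Then $b=O(\log m)$. Following [13], group the $(b/2)$-subsets of $\{1,\ldots,b\}$ by their sum modulo $b$, and let $\mathcal H$ be a largest group. Then $\#\mathcal H\ge\binom b{b/2}/b$, and no two members of $\mathcal H$ differ by a single exchange.

For any family with the latter property, the $(b/2)$-subsets outside the family are the bases of a matroid in which all smaller sets are independent. This is the standard construction of sparse paving matroids [20]. It applies to $\mathcal H$ and to every subfamily of $\mathcal H$.

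Let $\mathcal M$ be the direct sum of $J=\lfloor m/b\rfloor$ copies of the matroid given by $\mathcal H$, with the remaining elements as loops. Let $N$ be its number of bases. By Markov's inequality, with probability at least $1-1/m$ the algorithm halts on $\mathcal M$ after at most $\#\mathcal H/2$ queries. Fix a string of $F$ flips that gives such a run, and let $y$ be the output.

Build a second matroid $\mathcal M'$. In each of the $J$ blocks, forbid only those members of $\mathcal H$ that occurred as the intersection of a query with that block. Each block gains at least $\#\mathcal H/2$ bases. So the number $N'$ of bases of $\mathcal M'$ satisfies
$$
2^m\ge N'\ge N\left(1+\frac1{2b}\right)^J\ge N\,2^{J/(2b)} .
$$

Every query in the run has the same answer for $\mathcal M'$ as for $\mathcal M$. The same $F$ flips therefore return $y$ on $\mathcal M'$, and accuracy on $\mathcal M'$ requires
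$$
2^{-F}\le1/N'+2^{-m}\le2/N' .
$$
Thus, with probability at least $1-1/m$, the run on $\mathcal M$ uses at least $\log N+J/(2b)-1$ flips. This quantity is at most $m$, so
$$
\mathbb E[F]\ge\log N+\frac J{2b}-2=\log N+\Omega\!\left(\frac m{\log^2m}\right).\qquad∎
$$

## 9 Conclusion

For a balanced self-reducible family with rapidly mixing symmetric chains, the flips used to estimate counts can be recycled into the roll itself. A nearly fair roll then costs at most $\epsilon$ more flips on average than the optimal roll of an ordinary die with the same number of sides. A close upper bound on that number permits an exactly fair roll with fewer than $\log N+2+\epsilon$ flips on average, and matroids show that this is impossible in general without extra information.

The running times here are polynomials of large degree. It remains open whether they can be brought near the mixing time, and whether a similar result holds for loaded dice with an unknown normalizing constant.

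## References

1. N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.
2. Y. Azar, A. Broder, and A. Frieze. On the problem of approximating the number of bases of a matroid. *Inform. Process. Lett.* 50, 1994.
3. O. Bodini and F. Durand. Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661, 2026.
4. M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.
5. T. Draper, D. Harris, and F. Saad. Online random sampling with real probabilities. arXiv:2607.13828, 2026.
6. T. Draper and F. Saad. Efficient online random sampling via randomness recycling. *SODA*, 2026.
7. B. Dubrov and Y. Ishai. On the randomness complexity of efficient sampling. *STOC*, 2006.
8. W. Feng, H. Guo, C. Wang, J. Wang, and Y. Yin. Towards derandomising Markov chain Monte Carlo. arXiv:2211.03487, 2022.
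9. J. Fill and M. Huber. The randomness recycler: A new technique for perfect sampling. *FOCS*, 2000.
10. O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* 22, 1981.
11. A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.
12. O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. *RANDOM*, 2002.
13. R. Graham and N. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inform. Theory* 26, 1980.
14. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.
15. M. Huber and D. Vargas. Optimal rolling of fair dice using fair coins. arXiv:2412.20700, 2024.
16. F. G. Jeronimo, T. Mittal, S. Roy, and A. Wigderson. Almost Ramanujan expanders from arbitrary expanders via operator amplification. arXiv:2209.07024, 2022.
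17. M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.
18. M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.
19. A. Karzanov and L. Khachiyan. On the conductance of order Markov chains. *Order* 8, 1991.
20. D. Knuth. The asymptotic number of geometries. *J. Combin. Theory Ser. A* 16, 1974.
21. D. Knuth and A. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976.
22. J. Lumbroso. Optimal discrete uniform generation from coin flips, and applications. arXiv:1304.1916, 2013.
23. B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B* 47, 1989.
24. N. Nisan and D. Zuckerman. Randomness is linear in space. *J. Comput. System Sci.* 52, 1996.
25. R. Raz and O. Reingold. On recycling the randomness of states in space bounded computation. *STOC*, 1999.
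26. E. Rozenman and S. Vadhan. Derandomized squaring of graphs. *RANDOM*, 2005.
27. L. Trevisan, S. Vadhan, and D. Zuckerman. Compression of samplable sources. *Comput. Complexity* 14, 2005.
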